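# Analytic Continuation and Convergent Tail Inversion for Stationary Reflected Brownian Motions in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transform-learning solvers for reflected Brownian motions (RBMs) recover stationary tails by Talbot inversion. This evaluates the workload transform far into the left half-plane, where its defining integral diverges. We establish the required continuation for every semimartingale RBM in an orthant that has nondegenerate covariance and a stationary distribution. The total-workload tail $p(t)$ is an entire function of $\log t$, and the transform continues analytically outside the union of a disc and the negative real axis. The bounds depend on the model only through a geometric condition number $K$ and a drift scale $\rho$. The disc is unnecessary under orthogonal reflection, but it cannot be dropped in general: in every dimension $d\ge7$, we construct a Harrison–Reiman RBM whose workload transform has nonreal poles. Fixed-Talbot inversion of the exact transform nevertheless always converges. For an absolute constant $C$, degree $M\ge e^{CK}\rho t$ gives relative error at most $\exp(CK+2\rho t-M)$. Euler inversion attains relative error $\varepsilon$ from $O(K^2(1+\rho t+\log(K/\varepsilon)))$ exact transform values.

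## 1 Introduction

The stationary tail of the total workload is a basic measure of congestion in a Brownian network. It is rarely available in closed form. The stationary Laplace transform, however, satisfies the basic adjoint relationship (BAR), so one can solve for the transform and then invert it numerically.

Dai and Zhang (2026) carry out this program with neural networks, and Wang (2026) reaches fifty dimensions with networks that are holomorphic by construction. Both use Talbot inversion (Talbot, 1979; Abate and Valkó, 2004). Wang finds that the inversion error can be large even for exact transforms, and raises the relation between learned poles and the Talbot contour as an open direction. A prior question concerns the true transform. The contour runs to infinity in the left half-plane, while the Laplace integral converges only in a right half-plane. For the method to be meaningful, the transform must continue analytically to the contour, and the contour must enclose all of its singularities.

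To our knowledge, such a continuation was available only for explicitly solvable models, such as product forms (Harrison and Williams, 1987), and in two dimensions. The planar theory uses the curve on which the BAR kernel vanishes (Franceschi and Raschel, 2019; Bousquet-Mélou et al., 2021). Franceschi and Raschel describe the extension of their technique to higher dimensions as a difficult open problem. In general dimension, Lipshutz and Ramanan (2021) prove differentiability of stationary expectations in the data under a Lipschitz Skorokhod map, and Lu and Zhu (2026) prove uniqueness for the signed BAR in the Harrison–Reiman class. Neither result continues the transform beyond its convergence domain. Standard error analyses of Talbot's method assume that all singularities lie on the negative real axis (Weideman, 2006; Dingfelder and Weideman, 2015).

We settle the continuation question for the total workload of every nondegenerate semimartingale RBM with a stationary distribution. On bounded sets, the stationary law is an entire function of the logarithm of a dilation parameter (Theorem 1). Hence the singularities of the workload transform lie in the union of a disc and the negative axis. The customary assumption that they are all real holds when $R=I$, but fails for some Harrison–Reiman models in every dimension $d\ge7$ (Theorem 2). The disc bound is enough to prove geometric convergence of Fixed-Talbot inversion in relative error (Theorem 3).

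The main proof does not use the BAR. It produces a dilation by adding a linear drift and moves that drift into a Girsanov density. Spreading the dilation over many time scales makes arbitrarily large complex dilations controllable. Several ingredients have precedents. Complex dilation comes from spectral theory (Balslev and Combes, 1971), rescaling by an added drift resembles scale-invariant driving (Deffner et al., 2014), and transferring a perturbation to a Girsanov density follows Bismut (1984). The passage from rapid approximation to analyticity is Bernstein's classical argument.

Section 2 defines the model and the inversion rules. Section 3 states the continuation results, and Section 4 applies them to inversion. Sections 5–6 cover limitations and conclusions, and the appendices prove the three theorems.

## 2 RBM Stationary Tails and Transform Inversion

### 2.1 The stationary workload

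An RBM in $\mathbb R_+^d$ with data $(\mu,\Sigma,R)$ is a continuous process
$$Z(t)=Z(0)+\mu t+B(t)+RY(t).$$
Here $B$ is a Brownian motion with covariance $\Sigma$, and each $Y_k$ is a continuous nondecreasing process, started at zero, that grows only while $Z_k=0$. We make three standing assumptions:

- $\Sigma$ is positive definite.
- $R$ is completely-$\mathcal S$, meaning that each principal submatrix maps some positive vector to a positive vector.
- A stationary probability distribution $\pi$ exists.

The second assumption is necessary and sufficient for the process to exist, and we use three of its known consequences. The data and the initial law determine the law of $(Z,Y)$ (Taylor and Williams, 1993). Some $v>0$ satisfies $R^{\mathsf T}v>0$ (Reiman and Williams, 1988). The oscillation of $Z$ on an interval is at most a constant multiple of that of $\mu t+B(t)$ (Bernard and El Kharroubi, 1991).

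The *Harrison–Reiman class* is the special case $R=I-Q$, where $Q\ge0$ has spectral radius below one. In this class $\pi$ exists if $R^{-1}\mu<0$ (Harrison and Williams, 1987).

For $Z\sim\pi$, put
$$S=\mathbf 1^{\mathsf T}Z,\qquad p(t)=\mathbb P(S>t),\qquad \phi_S(s)=\mathbb E e^{-sS},\qquad G_S(s)=\frac{1-\phi_S(s)}s .$$
Thus $G_S$ is the Laplace transform of $p$. Sums with other strictly positive weights reduce to this case by rescaling the coordinates.

### 2.2 Two model constants

Write $\langle x,y\rangle=x^{\mathsf T}\Sigma^{-1}y$ and $\|x\|^2=\langle x,x\rangle$. Let $|\cdot|_2$ denote the Euclidean norm and its operator norm. Define
$$K=\sup_{x,y\in\mathbb R_+^d,\ x\ne0}\frac{\|x\|}{\|x+Ry\|},\qquad \rho=\|\mu\|\max_i\|e_i\|.$$
The constant $K\ge1$ measures how far reflection alone can move a state toward the origin.

**Proposition 1 (Model constants).**

1. If $v>0$ and $R^{\mathsf T}v\ge0$, then $K\le(v^{\mathsf T}\Sigma v)^{1/2}\max_i\|e_i\|/v_i$. In particular, $K$ is finite.
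2. In the Harrison–Reiman class, $K\le|R^{-1}|_2\,(|\Sigma|_2|\Sigma^{-1}|_2)^{1/2}$.
3. For every $t>0$, $p(t)\ge e^{-2\rho t}$.

*Proof.* For $x,y\ge0$, we have $\|x\|\le v^{\mathsf T}x\,\max_i\|e_i\|/v_i$ and
$$v^{\mathsf T}x\le v^{\mathsf T}(x+Ry)\le(v^{\mathsf T}\Sigma v)^{1/2}\|x+Ry\|.$$
This gives part 1. Part 2 follows from $0\le x\le R^{-1}x\le R^{-1}(x+Ry)$.

For part 3, take $v$ as in part 1 and let $n=\Sigma v/\|\Sigma v\|$. Since $\langle n,Z\rangle\ge0$ and $\langle n,RY\rangle$ is nondecreasing,
$$\langle n,Z(T)\rangle\ge\max_{0\le u\le T}\langle n,\mu u+B(T)-B(T-u)\rangle .$$
The right side is the maximum of a unit-variance Brownian motion with drift at least $-\|\mu\|$. Letting $T\to\infty$ under stationarity gives $\mathbb P(\langle n,Z\rangle>x)\ge e^{-2\|\mu\|x}$. Finally, $\langle n,Z\rangle\le\|Z\|\le S\max_i\|e_i\|$. ∎

For Harrison–Reiman families with $|R^{-1}|_2$, $|\Sigma|_2$, $|\Sigma^{-1}|_2$ and $\max_i|\mu_i|$ bounded, this gives $K=O(1)$ and $\rho=O(\sqrt d)$.

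### 2.3 From transforms to tails

Let $\psi(w)=w/(1-e^{-w})$, so that $\psi(2i\vartheta)=\vartheta(\cot\vartheta+i)$. The Fixed-Talbot rule of degree $M$ (Abate and Valkó, 2004) can be written as
$$\mathsf T_M[G](t)=\frac1M\sum_{|k|<M}e^{ts(w_k)}G(s(w_k))\,s'(w_k),\qquad s(w)=\frac{2M}{5t}\psi(w),\quad w_k=\frac{2\pi ik}M .$$
The Euler rule (Abate and Whitt, 1995) with damping parameter $N>0$ is
$$\mathsf E_{M,N}[G](t)=\frac{2^{-M}}{2t}\sum_{j=0}^M\binom Mj\sum_{|k|\le M+j}e^{ts_k}G(s_k),\qquad s_k=\frac{N+i\pi k}t .$$

## 3 Holomorphic Continuation of the Stationary Law

Except in Appendices B.2–B.3, $C$ and $c$ denote positive absolute constants whose values may change between occurrences. They do not depend on $d$ or on the data.

### 3.1 Entire dependence on the scale

**Theorem 1 (Complex dilations).** Let $f$ be a Borel function with $|f|\le1$ that vanishes outside $\{\|x\|\le r\}$. Under the standing assumptions, the function $F(\zeta)=\mathbb E_\pi f(e^\zeta Z)$, $\zeta\in\mathbb R$, extends to an entire function. For real $\xi,\eta$ and $\Lambda=1+K|\eta|$,
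$$\log|F(\xi+i\eta)|\le C\Lambda+e^{C\Lambda}\|\mu\|\,re^{-\xi}.$$
In particular, $p(t)$ is an entire function of $\log t$, and
$$|1-p(te^{i\eta})|\le\exp\bigl(C\Lambda+e^{C\Lambda}\rho t\bigr),\qquad t>0.\tag{1}$$

The proof (Appendix A) constructs holomorphic approximants with error $e^{-N}$ on a real segment and modulus at most $e^{N/8}$ on a disc of any prescribed radius. Its probabilistic estimate involves only a one-dimensional Brownian motion, which is why $d$ does not appear. No regularity of the stationary density at the edges of the orthant is needed.

### 3.2 Location of the singularities

**Theorem 2 (Singularities of the workload transform).**

(i) **General reflection.** Under the standing assumptions, let $\eta>0$ and $\Lambda=1+K\eta$. Then $\phi_S$ continues analytically to the region
$$\{|\arg s|<\eta,\ |s|>e^{C\Lambda}\rho\}$$
of the Riemann surface of the logarithm, and $|\phi_S|\le e^{C\Lambda}$ there. In particular, it continues to $\{|s|>e^{CK}\rho\}\setminus(-\infty,0]$.

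(ii) **Orthogonal reflection.** If in addition $R=I$, then $\phi_S$ continues analytically to $\mathbb C\setminus(-\infty,0]$.

(iii) **Nonreal poles.** For every $d\ge7$, there is a Harrison–Reiman RBM, with $\Sigma$ positive definite and $R^{-1}\mu<0$, for which continuation of $\phi_S$ within the upper half-plane meets a pole. For this model $\phi_S$ has no analytic continuation to $\mathbb C\setminus(-\infty,0]$.

The proofs are in Appendix B. Part (ii) allows any positive definite covariance and covers the correlated ten-dimensional example of Wang (2026). Part (iii) links three two-station networks in a cycle, which gives the generator a nonreal eigenvalue. A weakly correlated seventh station turns this eigenvalue into a pole.

## 4 Inversion with Guaranteed Relative Error

### 4.1 Convergence and sensitivity

**Theorem 3 (Tail inversion).** Under the standing assumptions, the following hold for every $t>0$.

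(i) **Fixed Talbot.** Let $M\ge e^{CK}\rho t$ be a positive integer. Then all nodes lie in the continuation domain of Theorem 2(i). If $|\widehat\phi-\phi_S|\le\delta$ at the nodes and $\widehat G(s)=(1-\widehat\phi(s))/s$, then
$$\frac{|\mathsf T_M[\widehat G](t)-p(t)|}{p(t)}\le e^{CK+2\rho t}\bigl(e^{-M}+\delta e^{2M/5}\bigr).$$

(ii) **Euler.** If $N\ge1+\rho t$ and $M\ge CK^2N$, then
$$\frac{|\mathsf E_{M,N}[G_S](t)-p(t)|}{p(t)}\le CMe^{2\rho t-N}.$$
Hence $O(K^2(1+\rho t+\log(K/\varepsilon)))$ exact transform values give relative error $\varepsilon\in(0,1)$.

The proof is in Appendix C. For the bounded families of Section 2.2, a Talbot degree of order $1+t\sqrt d+\log(1/\varepsilon)$ suffices with exact values. For a fixed model and threshold, nodal errors $\delta\downarrow0$ give tail error $O(\delta^{5/7})$ at degree $\lceil\frac57\log(1/\delta)\rceil$.

### 4.2 Necessary growth with the threshold

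The linear dependence on $t$ cannot be improved by choosing other fixed nodes and weights in the framework of Abate and Whitt (2006).

**Proposition 2 (Degree lower bound).** Let $d=1$, $\mu=-\frac12$ and $\Sigma=R=1$. Suppose a rule $t^{-1}\Re\sum_{k=1}^M\omega_kG_S(\alpha_k/t)$, with $\omega_k,\alpha_k$ independent of $t$, has relative error at most $\frac12$ on $(0,t_0]$. Then $M\ge ct_0$.

*Proof.* Here $p(t)=e^{-t}$. The output $A(t)=\Re\sum_k\omega_k/(\alpha_k+t)$ is rational, with at most $4M$ zeros and poles in total. For $0<t\le t_0/2$, the accuracy assumption gives
$$\log A(t)-\log A(t+t_0/2)\ge t_0/2-\log3.$$
Average over this interval. A zero or pole $z$ contributes at most the average of $\bigl|\log|t-z|-\log|t+t_0/2-z|\bigr|$. That average is a continuous function of $z/t_0$ vanishing at infinity, so it is bounded. Thus $t_0/2-\log3\le CM$, and $M\ge1$ gives the claim. ∎

## 5 Discussion

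**Transform geometry and learned models.** Theorem 2(i) gives a learned transform a well-defined target at all Talbot nodes once the degree is large enough. Theorem 3(i) then converts nodal accuracy into relative tail accuracy. Theorem 2(iii) shows that the true transform can have poles off the real axis, a feature that product-form and orthogonally reflected benchmarks cannot reveal.

**Scope and open questions.** Our constants are large and do not certify the degrees 5 and 8 used by Wang (2026). We do not prove that a small training loss forces small nodal errors. The continuation results concern sums with strictly positive weights, and we make no claim about individual marginals or boundary transforms. The Talbot degree bound is exponential in $K$, while the Euler bound is polynomial, and we do not know whether this difference is intrinsic. The least dimension in which nonreal singularities occur is also open.

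## 6 Conclusion

For every nondegenerate semimartingale RBM in an orthant with a stationary distribution, the workload tail is entire in $\log t$. The singularities of its transform off the negative axis form a bounded set, which is empty under orthogonal reflection but can be nonempty in the Harrison–Reiman class. This is enough for Fixed-Talbot inversion of the exact transform to converge geometrically in every dimension.

# Appendices

Appendices A, B and C prove Theorems 1, 2 and 3, respectively.

## A Complex Dilations

Fix $a>0$ and set
$$L=24(1+Ka),\qquad N_0=L+e^{2L}\|\mu\|r .$$
For $N\ge N_0$, define
$$\tau=\frac{r^2}N,\qquad T=\tau(e^L-1),\qquad h(t)=\frac1{\tau+T-t},\qquad \ell(t)=\frac1L\int_0^th(u)\,du .$$
Then $\ell$ increases from $0$ to $1$ on $[0,T]$. Since $a\le L$, $T\le e^Lr^2/N$ and $\|\mu\|r\le e^{-2L}N$,
$$e^{2a}\|\mu\|^2T\le e^{-L}N\le N/L^2.\tag{A.1}$$

### A.1 Dilation by a change of drift

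For $\zeta\in\mathbb C$, let
$$b_\zeta(t,x)=\frac\zeta Lh(t)x+e^{-\zeta\ell(t)}\mu .$$
Under a reference measure $\mathbb Q$, let $Z$ be an RBM with data $(0,\Sigma,R)$ and initial law $\pi$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, abbreviate $b_\zeta=b_\zeta(t,Z(t))$, and put
$$D_\zeta=\exp\Bigl(\int_0^T\langle b_\zeta,dB\rangle-\frac12\int_0^T\langle b_\zeta,b_\zeta\rangle\,dt\Bigr).$$

**Lemma A.1.** For real $\zeta$, $\mathbb P_\zeta=D_\zeta\mathbb Q$ is a probability measure, and $\mathbb E_{\mathbb P_\zeta}f(Z(T))=F(\zeta)$.

*Proof.* Let $(Z^*,B^*,Y^*)$ be the stationary RBM with drift $\mu$. Put
$$\lambda(t)=e^{\zeta\ell(t)},\qquad \sigma(t)=\int_0^t\lambda(u)^{-2}du,\qquad \widetilde Z(t)=\lambda(t)Z^*(\sigma(t)).$$
Then $\widetilde Z(0)\sim\pi$, and $\widetilde Z(T)$ has the law of $e^\zeta Z^*(0)$. The product rule gives
$$d\widetilde Z=b_\zeta(t,\widetilde Z)\,dt+d\widetilde B+R\,d\widetilde Y .$$
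Here $\widetilde B=\int\lambda\,d(B^*\circ\sigma)$ is a Brownian motion with covariance $\Sigma$, and $\widetilde Y=\int\lambda\,d(Y^*\circ\sigma)$ is a regulator for $\widetilde Z$.

Given the initial state, $\sup_{t\le T}\|\widetilde Z(t)\|$ has Gaussian tails by the oscillation inequality. Novikov's condition therefore holds on sufficiently short subintervals, and Girsanov's theorem removes the drift without changing the initial law. By uniqueness in law, $(\widetilde Z,\widetilde Y)$ has law $\mathbb Q$ under the new measure. The density of the original measure with respect to the new one is $D_\zeta$. ∎

### A.2 An energy estimate

Define the path functional
$$\mathcal H=\Bigl(\int_0^Th(t)^2\|Z(t)\|^2dt\Bigr)^{1/2}.$$

**Lemma A.2.** For $\zeta\in[-a,a]$,
$$\mathbb P_\zeta\bigl(\|Z(T)\|\le r,\ \mathcal H>12K\sqrt N\bigr)\le e^{-N}.$$

*Proof.* Let $\mathcal C=\{u:\langle u,Re_k\rangle\ge0\text{ for all }k\}$, and let $\Pi$ be the projection onto this cone in the norm $\|\cdot\|$. The polar cone of $\mathcal C$ is $-R\mathbb R_+^d$, so Moreau's decomposition gives
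$$V(x):=\min_{y\ge0}\|x+Ry\|=\|\Pi x\|=\max_{u\in\mathcal C,\ \|u\|\le1}\langle u,x\rangle .$$
On the orthant, $\|x\|/K\le V(x)\le\|x\|$. Thus $n(x)=\Pi x/\|\Pi x\|$ is continuous on $\mathbb R_+^d\setminus\{0\}$. Let $n(0)$ be any unit vector in $\mathcal C$. Since $V(x)=\langle n(x),x\rangle$,
$$V(x')-V(x)\ge\langle n(x),x'-x\rangle.\tag{A.2}$$

Under $\mathbb P_\zeta$, write $dZ=b_\zeta\,dt+d\widetilde B+R\,dY$. By Lévy's characterization,
$$\beta(t)=\int_0^t\langle n(Z),d\widetilde B\rangle$$
is a standard one-dimensional Brownian motion. Sum (A.2) along a partition of $[t,T]$ and discard the regulator terms, which are nonnegative because $n\in\mathcal C$.

The occupation-time formula for $Z_1$ shows that $Z$ spends no time at the origin. Hence the Brownian sums converge in $L^2$ to $\beta(T)-\beta(t)$ as the mesh tends to zero. On $\{\|Z(T)\|\le r\}$ we obtain, for all $t\le T$,
$$\frac{\|Z(t)\|}K\le r+|\beta(T)-\beta(t)|+e^a\|\mu\|(T-t)+\frac aL\int_t^Th(u)\|Z(u)\|\,du .$$

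Multiply by $h(t)$ and take norms in $L^2(0,T)$. Since $h(t)\le1/(T-t)$, Hardy's inequality shows that the operator $g\mapsto h(t)\int_t^Tg$ has norm at most $2$. Using $\int_0^Th^2\le1/\tau$ and (A.1), we get
$$\frac{\mathcal H}K\le2\sqrt N+\mathcal G+\frac{2a}L\mathcal H,\qquad \mathcal G^2=\int_0^Th(t)^2|\beta(T)-\beta(t)|^2dt .$$
As $L\ge4Ka$, this yields $\mathcal H\le2K(2\sqrt N+\mathcal G)$.

Now $\mathbb E\mathcal G^2\le\int_0^Th=L\le N$. By the same Hardy bound, $\mathcal G$ is $2$-Lipschitz in the Cameron–Martin norm. Gaussian concentration gives
$$\mathbb P_\zeta\bigl(\mathcal G>\sqrt N+\sqrt{8N}\bigr)\le e^{-N}.$$
Since $1+\sqrt8<4$, the lemma follows. ∎

### A.3 Proof of Theorem 1

Define
$$F_N(\zeta)=\mathbb E_{\mathbb Q}\bigl[f(Z(T))D_\zeta;\ \mathcal H\le12K\sqrt N\bigr].$$
By Lemmas A.1 and A.2,
$$|F_N-F|\le e^{-N}\quad\text{on }[-a,a].\tag{A.3}$$

The modulus $|D_\zeta|$ is the stochastic exponential of $\int\langle\Re b_\zeta,dB\rangle$, whose mean is at most one, multiplied by $\exp(\frac12\int_0^T\|\Im b_\zeta\|^2dt)$. On $\{\mathcal H\le12K\sqrt N\}$, the last factor has a deterministic bound that is locally uniform in $\zeta$. Moreover, $D_\zeta$ is pathwise entire, as one sees by integrating $\int e^{-\zeta\ell}\langle\mu,dB\rangle$ by parts. Cauchy's formula and Fubini's theorem show that $F_N$ is entire.

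For $|\zeta|\le a$ on the same event, (A.1) gives
$$\Bigl(\int_0^T\|\Im b_\zeta\|^2dt\Bigr)^{1/2}\le\frac{(12Ka+1)\sqrt N}L\le\frac{\sqrt N}2 .$$
Consequently,
$$|F_N(\zeta)|\le e^{N/8}\quad\text{for }|\zeta|\le a.\tag{A.4}$$

Thus $|F_{2N}-F_N|$ is at most $2e^{N/4}$ on this disc and at most $2e^{-N}$ on its real diameter. In either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac13>\frac12$ at points with $|\zeta|\le a/3$. The two-constants theorem gives
$$|F_{2N}(\zeta)-F_N(\zeta)|\le2e^{-3N/8},\qquad|\zeta|\le a/3 .$$
The sequence $F_{2^jN_0}$ therefore converges uniformly on $|\zeta|\le a/3$. By (A.3), its limit continues $F$. By (A.4) and $N_0\ge24$, the limit has modulus at most $e^{N_0}$. Since $a$ is arbitrary, $F$ is entire.

For the growth bound, apply this estimate to $f(e^\xi\,\cdot)$, whose support radius is $re^{-\xi}$, with $a=3|\eta|+1/K$. Then $L\le72\Lambda$, and the bound holds with $C=144$. Finally, the indicator of $\{x\ge0:\mathbf 1^{\mathsf T}x\le1\}$ has support radius $\max_i\|e_i\|$ and gives $F(\zeta)=1-p(e^{-\zeta})$. This proves (1). ∎

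## B Singularities of the Workload Transform

### B.1 Proof of Theorem 2(i)

For $j\ge1$ and $x\ge0$, let
$$f_j(x)=e^{j-1-\mathbf 1^{\mathsf T}x}\,\mathbb 1\{j-1\le\mathbf 1^{\mathsf T}x<j\}.$$
Then $|f_j|\le1$, and $f_j$ has support radius at most $j\max_i\|e_i\|$. Let $F_j$ be the entire function supplied by Theorem 1. For $s>0$,
$$\phi_S(s)=\sum_{j\ge1}e^{1-j}F_j(\log s).$$
If $|\arg s|<\eta$ and $|s|>2e^{C\Lambda}\rho$, the $j$th term has modulus at most $e^{1+C\Lambda-j/2}$. The series converges uniformly on this region, and enlarging $C$ gives the statement. ∎

### B.2 Proof of Theorem 2(ii)

When $R=I$, we have $m=-\mu>0$, and $\pi$ is the joint law of the suprema $\sup_{u\ge0}(B_i(u)-m_iu)$. For $x>0$ and $z>0$, Brownian scaling shows that $\mathbb P(Z<zx)$ is the probability that $x+zmu+B(u)$ stays in the open orthant forever.

Substitute $u=u'/(1-zu')$ and multiply the path by $1-zu'$. This produces a Brownian bridge from $x$ to $m$ of duration $1/z$. Therefore
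$$\mathbb P(Z<zx)=\frac{k_{1/z}(x,m)}{k^0_{1/z}(x,m)},$$
where $k$ is the Dirichlet heat kernel of the orthant for covariance $\Sigma$, and $k^0$ is the free kernel. This survival formula appears in Garbit and Raschel (2014, Theorem C).

The Dirichlet semigroup is self-adjoint. Hence $k_w(x,m)$ is holomorphic for $\Re w>0$, and
$$|k_w(x,m)|\le\bigl(k_{\Re w}(x,x)\,k_{\Re w}(m,m)\bigr)^{1/2}\le k^0_{\Re w}(0,0).$$
Let $A(z)$ be the integral of $\mathbb P(Z<zx)$ over the simplex $\{x>0:\mathbf 1^{\mathsf T}x=1\}$ with respect to $dx_1\cdots dx_{d-1}$. Then $|A|\le1$ on the positive axis, and $A$ extends holomorphically to $\Re z>0$ with
$$|A(z)|\le(|z|/\Re z)^{d/2}e^{c\Re z}$$
for a model-dependent constant $c$.

Fix $\eta\in(0,\pi/2)$. The function $A(z)e^{icz\cot\eta}$ is bounded on both sides of the sector $0\le\arg z\le\eta$. By the Phragmén–Lindelöf principle it is bounded in the sector, and the lower sector is symmetric. Letting $\eta\uparrow\pi/2$ shows that $A$ has exponential type zero in every closed subsector of the right half-plane.

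By Fubini's theorem,
$$\phi_S(s)=s^d\int_{\mathbb R_+^d}e^{-s\mathbf 1^{\mathsf T}x}\,\mathbb P(Z<x)\,dx=s^d\int_0^\infty e^{-sz}z^{d-1}A(z)\,dz .$$
Rotating the ray of integration through any angle $\eta$ with $|\eta|<\pi/2$ continues $\phi_S$ to $\{\Re(se^{i\eta})>0\}$. These half-planes cover $\mathbb C\setminus(-\infty,0]$. ∎

### B.3 Proof of Theorem 2(iii)

**Step 1: a class with an explicit energy form.** Let $R$ be a Harrison–Reiman matrix with unit diagonal and positive definite symmetric part. Set $\Sigma=(R+R^{\mathsf T})/2$ and $\mu=-R\mathbf 1/2$.

These data satisfy the skew-symmetry condition. The corresponding RBM $W$ therefore has stationary law $\pi_0$, the product of unit exponentials (Harrison and Williams, 1987). It almost surely avoids all intersections of two faces at positive times (Williams, 1987; Sarantsev, 2015, Theorem 2.12).

Let $-\mathcal A$ be the operator on $L^2(\pi_0)$ associated with the closed sectorial form
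$$\mathcal E(f,g)=\frac12\sum_{j,k}R_{jk}\int\partial_jf\,\overline{\partial_kg}\,d\pi_0,\qquad f,g\in H^1(\pi_0).$$
Take $\alpha>0$ and $g=(\alpha-\mathcal A)^{-1}f$, where $f$ is smooth with compact support in the open orthant. The weak maximum principle shows that $g$ is bounded. Elliptic regularity for the conormal problem shows that $g$ is smooth up to the boundary away from intersections of faces.

Integration by parts identifies $\mathcal Ag$ with $\frac12\sum\Sigma_{jk}\partial_j\partial_kg+\mu^{\mathsf T}\nabla g$ and gives $(Re_k)^{\mathsf T}\nabla g=0$ on the $k$th face. Itô's formula with localization yields
$$dg(W)=\mathcal Ag(W)\,dt+\nabla g(W)^{\mathsf T}dB.\tag{B.1}$$
It follows that $g$ is the probabilistic resolvent of $f$, so $\mathcal A$ generates $W$ in $L^2(\pi_0)$. These functions $g$ form a core for $\mathcal A$.

**Step 2: an isolated eigenvalue in two dimensions.** Take
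$$R=\Sigma=R_0=\begin{pmatrix}1&-0.9\\-0.9&1\end{pmatrix}.$$
After whitening, this is normal reflection in a narrow wedge. The choice is suggested by the Robin eigenvalues of narrow sectors (Khalile and Pankrashkin, 2018).

The operator $\mathcal A$ is self-adjoint. Put $y=x_1+x_2$ and $\vartheta=\sqrt{0.19}/2$. Since $\|e_i\|^2=1/0.19$, we have $\langle\mu,x\rangle=-y/2\le-\vartheta\|x\|$ on the quadrant. The function $H=\exp(\vartheta\sqrt{1+\|x\|^2})$ satisfies both boundary conditions. Applying the differential expression of $\mathcal A$ gives
$$-\frac{\mathcal AH}H\ge\lambda_*-\frac C{1+\|x\|},\qquad \lambda_*=\frac{\vartheta^2}2=\frac{19}{800}.$$

The ground-state inequality states that $\mathcal E(f,f)\ge\int(-\mathcal AH/H)|f|^2d\pi_0$. By Rellich's theorem, multiplication by $(1+\|x\|)^{-1/2}$ is compact from $H^1(\pi_0)$ to $L^2(\pi_0)$. Hence the essential spectrum of $-\mathcal A$ lies in $[\lambda_*,\infty)$.

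Under $\pi_0$, the variable $y$ has density $ye^{-y}$. For $f=(1-y/3)e^{y/3}$, direct integration gives
$$\int f\,d\pi_0=0,\qquad \int f^2d\pi_0=27,\qquad \mathcal E(f,f)=\frac35 .$$
The Rayleigh quotient is $1/45<\lambda_*$, and the kernel of $\mathcal A$ consists of constants. So the least positive spectral value $\lambda_1$ is an isolated eigenvalue below $\lambda_*$, with a finite-dimensional eigenspace $E_1$.

We claim that the functional $\varpi(u)=\int(\partial_1+\partial_2)u\,d\pi_0$ is not identically zero on $E_1$. For $u\in E_1$,
$$\varpi(u)/20=\mathcal E(u,y)=\lambda_1\int uy\,d\pi_0,$$
so it suffices to show that $y$ is not orthogonal to $E_1$.

The semigroup $P_t$ preserves coordinatewise nondecreasing functions (Kella and Whitt, 1996). If $f$ is real with $|\partial_if|\le1$, then $y\pm f$ are nondecreasing. Harris's inequality for the product measure $\pi_0$ and the symmetry of $P_t$ give
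$$0\le\operatorname{Cov}\bigl(y+f,P_t(y-f)\bigr)=\operatorname{Cov}(y,P_ty)-\operatorname{Cov}(f,P_tf).$$
If $y\perp E_1$, then $\operatorname{Cov}(y,P_ty)=o(e^{-\lambda_1t})$, which forces every Lipschitz $f$ to be orthogonal to $E_1$. This contradicts the density of Lipschitz functions and proves the claim.

**Step 3: a nonreal eigenvalue in six dimensions.** Index three copies of the quadrant by $b\in\mathbb Z/3\mathbb Z$. Let $R_\epsilon$ have diagonal blocks $R_0$, all entries of each block $(b,b+1)$ equal to $-\epsilon$, and zeros elsewhere. For $0\le\epsilon<0.05$, diagonal dominance shows that Step 1 applies. If $D_b$ denotes the sum of the two partial derivatives in block $b$, then
$$\mathcal E_\epsilon(f,g)=\mathcal E_0(f,g)-\frac\epsilon2\sum_b\int D_bf\,\overline{D_{b+1}g}\,d\pi_0 .$$
This is a holomorphic family of forms (Kato, 1976, Chapter VII, §4).

At $\epsilon=0$ the operator is a self-adjoint tensor sum, with essential spectrum in $[\lambda_*,\infty)$. Its $\lambda_1$-eigenspace consists of the functions $\sum_bu_b(x^{(b)})$ with $u_b\in E_1$. Let $e\in E_1\setminus\{0\}$ represent $\varpi$. On this eigenspace the first-order perturbation is the map
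$$(u_b)_b\longmapsto\bigl(-\tfrac12\varpi(u_{b-1})\,e\bigr)_b .$$
Its nonzero eigenvalues are simple and equal $-\frac12\varpi(e)\omega^j$, where $\omega=e^{2\pi i/3}$, $j=0,1,2$, and $\varpi(e)>0$. The corresponding eigenvectors are $u_b=\omega^{-jb}e$.

The reduction process for a semisimple eigenvalue (Kato, 1976, Chapter II, §2.3) gives an algebraically simple eigenvalue
$$\lambda=\lambda_1-\tfrac\epsilon2\varpi(e)\omega+o(\epsilon)$$
of $-\mathcal A_\epsilon$. Its eigenfunction $u$ can be chosen to converge in $L^2$ to the eigenvector with $j=1$. The eigenvalue equation bounds $u$ in $H^1$, so it also converges weakly there.

Choose $\lambda_1<\lambda'<\lambda''<\lambda_*$. For all small $\epsilon>0$,
$$\Im\lambda\ne0,\qquad 0<\Re\lambda<\lambda',\qquad \int D_1u\,d\pi_0\ne0.\tag{B.2}$$

For a second parameter $\kappa>0$, define
$$q(s)=\tfrac12s^2+s,\qquad A(s)=\mathcal A_\epsilon-\kappa sD_1+q(s),\qquad \Omega=\{|s|<4,\ \Re q(s)<\lambda'\}.$$
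Each $A(s)$ is bounded from $\operatorname{Dom}\mathcal A_\epsilon$, with its graph norm, to $L^2(\pi_0)$. The domain $\Omega$ is star-shaped about $-1$. Its upper and lower halves are connected, and both meet $\{\Re s>0\}$.

Let $P$ be the finite-rank spectral projection of $-\mathcal A_0$ for $[0,\lambda'']$, so that
$$\mathcal E_0(g,g)+\|Pg\|_{L^2}^2\ge\lambda''\|g\|_{L^2}^2 .$$
For $s\in\Omega$,
$$\Re(-A(s)g,g)_{L^2}\ge(1-C\epsilon-C\kappa)\,\mathcal E_0(g,g)-(\Re q(s)+C\kappa)\|g\|_{L^2}^2 .$$
For small $\epsilon$ and $\kappa$, the Lax–Milgram lemma shows that $A(s)-P$ is invertible throughout $\Omega$ and that $A(-1)$ is invertible. By the analytic Fredholm theorem, $A(s)^{-1}$ is meromorphic on $\Omega$. Fix $\epsilon$ small enough for this and for (B.2), and write $\mathcal A=\mathcal A_\epsilon$.

**Step 4: the seventh coordinate.** Let $U$ be a one-dimensional RBM with drift $-1$ and variance one. Let its Brownian input have covariance rate $\kappa$ with each input of block 1 and zero with the others. For small $\kappa$, the pair $(W,U)$ is a nondegenerate Harrison–Reiman RBM with $R^{-1}\mu<0$. Its stationary $W$-marginal is $\pi_0$.

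In stationarity, for $\Re s>0$, define
$$\Psi_s(g)=\mathbb E[e^{-sU}g(W)],\qquad \nu(g)=\mathbb E\int_0^1g(W)\,dY_U .$$
The functional $\Psi_s$ has norm at most one on $L^2(\pi_0)$. Apply the product rule to $e^{-sU}g(W)$ for $g$ in the core of Step 1, using (B.1). The stochastic integrals are martingales because $g\in H^1(\pi_0)$, so
$$\Psi_s(A(s)g)=s\,\nu(g).\tag{B.3}$$
Taking $s=1$ extends $\nu$ to $\operatorname{Dom}\mathcal A$, with a graph-norm bound uniform in small $\kappa$. Then (B.3) holds on all of $\operatorname{Dom}\mathcal A$.

Write the input of $U$ as $\kappa$ times a fixed linear functional of the input of $W$, plus $1-O(\kappa^2)$ times an independent standard Brownian motion. Represent $U$ as a supremum over past increments. As $\kappa\to0$, it converges almost surely to an exponential variable of rate two that is independent of $W$. Hence $\Psi_1(g)\to\frac23\int g\,d\pi_0$. Since $q(1)=\frac32$ and $\int\mathcal Ag\,d\pi_0=0$,
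$$\nu(g)\longrightarrow\int g\,d\pi_0\qquad\text{for each }g\in\operatorname{Dom}\mathcal A.\tag{B.4}$$

**Step 5: a nonzero residue.** For $z$ near zero, $\mathcal A-zD_1$ has a simple eigenvalue $-\lambda(z)$ and an eigenfunction $u_z$, with $\lambda(0)=\lambda$ and $u_0=u$. Both depend holomorphically on $z$, the latter in graph norm.

Let $\dot u$ be the derivative of $u_z$ at zero. Differentiate the eigenvalue equation and integrate against $\pi_0$. Since $\int u\,d\pi_0=0$, (B.2) gives
$$\lambda\int\dot u\,d\pi_0=\int D_1u\,d\pi_0\ne0 .$$

For small $\kappa$, the equation $q(s)=\lambda(\kappa s)$ has simple roots $s_\pm$ that tend to $-1\pm\sqrt{1+2\lambda}$. By (B.2), both are nonreal points of $\Omega$, and $\Re s_+>0$. Since $A(s_+)u_{\kappa s_+}=0$, (B.3) gives $\nu(u_{\kappa s_+})=0$. Therefore
$$\nu(u_{\kappa s_-})=\nu(u_{\kappa s_-}-u_{\kappa s_+})=\kappa(s_--s_+)\,\nu(\dot u)+O(\kappa^2).$$
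By (B.4), this is nonzero for all small $\kappa>0$. Fix such a $\kappa$.

For $v\in(0,\frac18)^6$, the function $g_s(x)=e^{-sv^{\mathsf T}x}$ is holomorphic in $|s|<4$ with values in $L^2(\pi_0)$. By (B.3),
$$\mathbb E e^{-s(U+v^{\mathsf T}W)}=s\,\nu\bigl(A(s)^{-1}g_s\bigr)$$
on $\Omega\cap\{\Re s>0\}$, outside a discrete set. The right side is meromorphic on $\Omega$.

Near $s_-$, the operator $A(s)^{-1}$ equals a holomorphic term plus the rank-one Riesz projection onto $u_{\kappa s}$ divided by $q(s)-\lambda(\kappa s)$. The residue of the transform at $s_-$ is thus a nonzero multiple of
$$\nu(u_{\kappa s_-})\int e^{-s_-v^{\mathsf T}x}\,\overline{u^*(x)}\,d\pi_0(x),$$
where $u^*\ne0$ is the adjoint eigenfunction, which does not depend on $v$. By the identity theorem and uniqueness of Laplace transforms, the integral cannot vanish for all $v\in(0,\frac18)^6$. Choose $v$ for which it is nonzero.

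The process $Z=(v_1W_1,\dots,v_6W_6,U)$ is again a nondegenerate Harrison–Reiman RBM with $R^{-1}\mu<0$, because its reflection matrix is a positive diagonal conjugate of the previous one. Its workload transform has poles at $s_-$ and $\overline{s_-}$, each reached within one half of $\Omega$.

For $d>7$, append independent one-dimensional RBMs with drift $-1$ and variance one. This multiplies the transform by $(2/(2+s))^{d-7}$ and preserves the poles. ∎

## C Error Analysis of the Inversion Rules

The contour representation of the trapezoidal error and the kernel form of Euler summation are standard tools (Weideman, 2006; O'Cinneide, 1997). Theorems 1 and 2 supply the analytic bounds that they require.

### C.1 Fixed-Talbot inversion

Let $\mathcal D=\{|\Re w|+|\Im w|\le2\pi\}\setminus\{\pm2\pi i\}$.

**Lemma C.1.** On the four sides of $\mathcal D$, the function $E(w)=\frac25\Re\psi(w)-|\Re w|$ satisfies $E\le-1$.

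*Proof.* Put $u=|\Re w|\in(0,2\pi]$. The identity $\psi(w)=\frac w2+\frac w2\coth\frac w2$ gives $\Re\psi\le u/2+\chi(u)$, where
$$\chi(u)=\frac{u\sinh u-(2\pi-u)\sin u}{2(\cosh u-\cos u)} .$$
It suffices to show $\chi(u)\le2u-\frac52$.

- For $u\le\frac53$, the power series give $u^2\le\cosh u-\cos u\le1.03u^2$ and $\sinh u+\sin u\le2.2u$. Concavity gives $\sin u\ge0.59u$. Hence $\chi\le1.1-1.7/u$, and the claim follows from $2u+1.7/u\ge2\sqrt{3.4}>3.6$.
- For $\frac53\le u\le\pi$, we have $\sin u\ge0\ge\cos u$, so $\chi\le u/2\le2u-\frac52$.
- For $u\ge\pi$, we have $\chi\le(u\sinh u+\pi)/(2\cosh u-2)\le u\le2u-\frac52$. ∎

*Proof of Theorem 3(i).* The function $\psi$ is holomorphic and zero-free on $\mathcal D$, and it has simple poles at $\pm2\pi i$. Therefore $|\psi|\ge c$ on $\mathcal D$, and the branch of $\arg\psi$ that vanishes at $0$ is bounded by an absolute constant.

For $M\ge e^{CK}\rho t$, the map $s(w)$ thus sends $\mathcal D$ into a region of the logarithmic surface covered by Theorem 2(i). The function
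$$\Phi(w)=e^{ts(w)}G_S(s(w))\,s'(w)$$
is holomorphic on $\mathcal D$ and satisfies
$$|\Phi|\le e^{CK}\,|\psi'/\psi|\,e^{\frac25M\Re\psi}.\tag{C.1}$$
Near the vertices $\pm2\pi i$ and within $\mathcal D$, we have $\Re\psi(w)\le-c/|w\mp2\pi i|$. So $\Phi$ vanishes there faster than any power of the distance.

The tail $p$ is monotone and continuous, so the Bromwich formula holds on the line $\Re s=2M/(5t)$. Between this line and the Talbot contour, $G_S$ is holomorphic and $O(1/|s|)$. Jordan's lemma gives
$$p(t)=\frac1{2\pi i}\int_{-2\pi i}^{2\pi i}\Phi(w)\,dw .$$

Let $\Gamma_+$ and $\Gamma_-$ be the right and left halves of the boundary of $\mathcal D$, both oriented upward. The function $(1-e^{-Mw})^{-1}$ has residue $1/M$ at each $w_k$, so the residue theorem yields
$$\mathsf T_M[G_S](t)-p(t)=\frac1{2\pi i}\int_{\Gamma_+}\frac{\Phi(w)\,dw}{e^{Mw}-1}+\frac1{2\pi i}\int_{\Gamma_-}\frac{\Phi(w)\,dw}{e^{-Mw}-1}.$$
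With $u=|\Re w|$, each denominator has modulus at least $e^{Mu}(1-e^{-u})$. By (C.1) and Lemma C.1,
$$|\mathsf T_M[G_S](t)-p(t)|\le e^{CK}e^{-(M-1)}\int_{\Gamma_+\cup\Gamma_-}\frac{|\psi'/\psi|\,e^{E(w)}}{1-e^{-u}}\,|dw| .$$
The integral is a finite absolute constant, by the decay of $e^E$ at the vertices.

On the segment between $\pm2\pi i$, we have $\Re\psi\le1$, and $|\psi'/\psi|e^{\frac25\Re\psi}$ is bounded. Nodal errors of size $\delta$ therefore change the output by at most $C\delta e^{2M/5}$. Dividing both error terms by $p(t)\ge e^{-2\rho t}$ completes the proof. ∎

### C.2 Euler inversion

*Proof of Theorem 3(ii).* Insert the Laplace integral into the rule and average the resulting Dirichlet kernels. This gives
$$\mathsf E_{M,N}[G_S](t)=\frac1{2\pi}\int_{-\pi}^\infty g(y)\,\mathsf k(y)\,dy,$$
where
$$g(y)=e^{-Ny/\pi}p(t+ty/\pi),\qquad \mathsf k(y)=\cos^M(y/2)\,\frac{\sin((3M+1)y/2)}{\sin(y/2)} .$$
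The kernel is $2\pi$-periodic, has mean one, and satisfies $|\mathsf k|\le4M+1$. The range $y>\pi$ contributes at most $CMe^{-N}$. Since $g(0)=p(t)$, it remains to bound
$$\int_{-\pi}^\pi\widetilde g(y)\cos^M(y/2)\sin((3M+1)y/2)\,dy,\qquad \widetilde g(y)=\frac{g(y)-g(0)}{\sin(y/2)}.\tag{C.2}$$

Put $\gamma=1/(2K)$. For complex $|y|\le2\gamma$, we have $|1+y/\pi|\le2$ and $|\arg(1+y/\pi)|\le1/K$. Since $N\ge1+\rho t$, (1) gives $|g|\le e^{CN}$ on this disc. By the maximum principle, $|\widetilde g|\le CKe^{CN}$ there. The same bound holds for real $y$ with $\gamma\le|y|\le\pi$, where also $\cos^M(y/2)\le e^{-M\gamma^2/8}$.

On $[-\gamma,\gamma]$, split the sine into the exponentials $e^{\pm i(3M+1)y/2}$. Move each integral to the other three sides of the rectangle with base $[-\gamma,\gamma]$ and height $\pm\gamma$. For $y=x\pm ih$ on these sides, with $h\ge0$, we have $|\cos(y/2)|\le\cos(x/2)e^{h/2}$. Hence
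$$\bigl|\cos^M(y/2)\,e^{\pm i(3M+1)y/2}\bigr|\le e^{-Mx^2/8-Mh}\le e^{-M\gamma^2/8}.$$
Thus (C.2) has modulus at most $CK\exp(CN-M/(32K^2))$. This is at most $CMe^{-N}$ once $M$ exceeds a sufficiently large absolute multiple of $K^2N$. Dividing by $p(t)\ge e^{-2\rho t}$ gives the error bound.

For the evaluation count, take $N$ to be a large absolute multiple of $1+\rho t+\log(K/\varepsilon)$ and $M=\lceil CK^2N\rceil$. ∎
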